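# Fixed Neighborhoods with Polynomial-Time Best-Neighbor Search Have Polynomially Bad Local Optima unless NP ⊆ P/poly: A Study on the Asymmetric TSP

Claude

*Autonomous unpublished manuscript*

Very large scale neighborhood search rests on the hope that a neighborhood can be rich enough to have good local optima and structured enough to be searched quickly. We show that these aims are incompatible for the asymmetric traveling salesman problem with the triangle inequality, although this problem has constant-factor approximation algorithms. Consider any neighborhood that does not depend on the distances. If a best neighbor can be found in polynomial time then, unless NP ⊆ P/poly, for infinitely many $n$ there are local optima on $n$ cities that cost more than $n^\delta$ times the optimum. Here $\delta>0$ is a small absolute constant. If the neighborhood has a linear programming formulation of polynomial size, such as an acyclic improvement graph, the same bound holds for all large $n$ with no complexity assumption.

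(Very large scale neighborhood search; Asymmetric traveling salesman problem; Locality gap; Extended formulations)

## 1 Introduction

Ergun, Orlin and Steele-Feldman [5] compound simple moves into exponential neighborhoods, which they search by shortest path computations on an improvement graph. They note that compounding independent moves leaves the local optima unchanged, and show that compounding weakly independent moves removes some of them. This raises the question of how good the local optima of an efficiently searchable neighborhood can be. In this paper we address it for the asymmetric traveling salesman problem (ATSP), the single-vehicle case of vehicle routing with directed distances. For surveys of exponential neighborhoods see [1] and [4].

Papadimitriou and Steiglitz [11] proved that, unless P = NP, local search with polynomial time per iteration can stop arbitrarily far from the optimum. They allow distances that violate the triangle inequality, and for these no algorithm approximates well. With the triangle inequality the ATSP has a constant-factor approximation [14], and factors below 15 are known [15]. Frieze, Galbiati and Maffioli [7] give bad examples for particular ATSP heuristics, and [3] and [16] analyze $k$-opt for symmetric metrics. Deineko and Woeginger [4] and Gutin and Yeo [8] study how large a searchable neighborhood can be.

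We prove a polynomial lower bound under the triangle inequality, assuming NP ⊄ P/poly, for every data-independent neighborhood in which a best neighbor can be found in polynomial time. For neighborhoods with small linear programs the bound is unconditional.

Size alone cannot explain this result. Reordering $k$ consecutive cities gives at most $n\cdot k!$ neighbors, and its local optima are within $O(n/k)$ of optimal, because any stretch of the tour can be reordered to cost at most three times the optimum. For $k=n/\log n$ this neighborhood is far smaller than the searchable assignment neighborhood [4].

The proof borrows several standard tools: conditioning to reduce correlation [12], spread distributions [2], dependent random choice [6], and the use of Sauer's lemma [13] to prove hardness of optimization over a fixed range, as in [10].

## 2 Locality Gaps and Search Complexity

Distances $d$ are nonnegative and satisfy $d(u,w)\le d(u,v)+d(v,w)$. A *neighborhood* $N$ assigns to every directed tour $T$ a set $N(T)$ of tours that does not depend on $d$. Its *locality gap* on $n$ cities is the supremum of $d(T)/\mathrm{OPT}$ over all instances and all local optima $T$. It is *polynomially searchable* if a cheapest tour in $N(T)$ can be computed from $T$ and $d$ in polynomial time.

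The *correlation polytope* $\mathrm{COR}(r)$ has the vertices $(\xi_i\xi_j)_{i\le j}$ for $\xi\in\{0,1\}^r$.

**Theorem 1** *There is a constant $\delta>0$ such that the following holds for all large $n$. Suppose that the locality gap of $N$ on $n$ cities is at most $n^\delta$, and let $T$ be a tour. Then there is a set $F$ of arcs such that some coordinate projection maps the incidence vectors of the tours in $N(T)$ avoiding $F$ onto the vertices of $\mathrm{COR}(\lceil n^\delta\rceil)$.*

**Theorem 2** *Unless NP ⊆ P/poly, every polynomially searchable neighborhood has locality gap greater than $n^\delta$ for infinitely many $n$.*

**Proof** Otherwise Theorem 1 applies for all large $n$. Maximum cut on $r$ vertices is linear optimization over $\mathrm{COR}(r)$. Take $n=r^{O(1)}$, with $F$ and the projection as advice. Put the objective on the projected arcs and a large cost on $F$. Adding one large constant to all distances enforces the triangle inequality and does not change the best neighbor. One search now finds a maximum cut. •

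**Theorem 3** *For all large $n$, if the convex hull of some $N(T)$ is an affine image of a polyhedron with fewer than $1.5^{n^\delta}$ facets, then the locality gap of $N$ on $n$ cities exceeds $n^\delta$.*

**Proof** Such a representation passes to faces and projections. Kaibel and Weltge [9] proved that $\mathrm{COR}(r)$ has no such representation with fewer than $1.5^r$ facets. •

Theorem 3 covers acyclic improvement graphs whose arc costs are fixed linear functions of $d$ and whose paths correspond to the neighbors in a cost-preserving way. It also covers such graphs with turn penalties, and assignment and flow neighborhoods.

The rest of the paper proves Theorem 1. Section 3 shows that a neighborhood with a small gap contains very many moves of a single shape. Section 4 finds subpaths of these tours whose ends can be varied freely. Section 5 uses them to build subtour conflicts, and wires the conflicts into a Boolean formula.

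Constants hidden in $O(\cdot)$ are absolute unless indicated otherwise. We let $n\to\infty$ with all named constants fixed, and we ignore the rounding of large numbers.

## 3 Improving Moves on a Random Instance

In this section we construct instances on which $T=(0,1,\dots,n-1,0)$ is poor, and we count the moves needed to improve it on all of them.

### 3.1 The Instances

Let $J=1000$, and let $g$ be a large integer constant, to be chosen last. Put
$$M=\lfloor n^{1/(8g)}\rfloor,\qquad L=M^{1/g},\qquad G=\lceil n/(ML)\rceil .$$
Independently and uniformly, give each arc $(i,i+1)$ of $T$ a *step* $w_i\in\{J,J+1\}$ and each city a *color* $\chi(i)\in\{1,\dots,G\}$. The *height* of city $i$ is $w_0+\dots+w_{i-1}$ modulo $M$.

A *short cycle* is a sequence of distinct cities $u_1,v_1,\dots,u_a,v_a$, with $1\le a\le g$, such that $u_i$ and $v_i$ are at most $g$ apart along $T$ and $|\chi(v_i)-\chi(u_{i+1})|\le g$, cyclically. A city on a short cycle is *dead*, and the other cities are *live*.

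Let $d$ be the shortest path distance for three kinds of arcs:

- The *T-arc* $(i,i+1)$ costs $w_i/J$.
- A *hop* $(u,v)$ joins live cities of equal height with $(\chi(u),u)<(\chi(v),v)$ lexicographically. It costs $\chi(v)-\chi(u)$.
- A *reset* joins any two cities and costs $M$.

Hops and resets are called *links*. An instance is *valid* if $\sum w_i\equiv0 \pmod M$, at most $L^2$ cities share any one height and color, and at most $\sqrt n$ cities are dead.

**Proposition 4** *The instance is valid with probability at least $1/(4M)$. In a valid instance every T-arc is a shortest path, and $d(T)\ge (L/2)\,\mathrm{OPT}$.*

**Proof** A sum of more than $M^3$ steps takes each residue modulo $M$ with probability $(1+o(1))/M$, since its nontrivial Fourier coefficients are at most $\cos(\pi/M)^{M^3}$ in modulus. Each height has $O(n/M)$ cities, so by a binomial tail bound the second condition fails with probability $n^{-\omega(1)}$. The expected number of short cycles is $O_g((n/G)^g)=O_g(n^{1/4})$, so the third condition fails with probability $o(1/M)$.

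The steps on a reset-free path from $i$ to $i+1$ add up to $w_i$ modulo $M$. Hence T-arcs are shortest paths, and $d(T)\ge n$. Now visit the live cities of each height by hops, and use resets for everything else. This costs at most $MG+M(M+\sqrt n)\le 2n/L$. •

From now on we assume that the locality gap is less than $L/2$. For every valid instance we fix a tour $T'\in N(T)$ with $d(T')<d(T)$.

### 3.2 Lifts and Strands

Replace each arc of $T'$ by a shortest path, choosing either a single reset or a reset-free path without two consecutive hops. The resulting closed walk is the *lift* of $T'$. Each city has one visit that comes from $T'$, and we say that the city is *picked* at that visit.

Suppose that the lift has $m$ links. They cut it into *strands* $\sigma_1,\dots,\sigma_m$. Each strand is a path of T-arcs from an *entry* to an *exit*, its *endpoints*. Its *length* is its number of arcs.

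A strand of length zero is *trivial*, and it always picks its city. A strand is *visible* if it picks a city and *hidden* otherwise. Thus $T'$ is the concatenation of the sequences picked by the visible strands. Because the lift is cheaper than $T$, some T-arc is unused.

Let $x^-$ be the number of unused T-arcs. Let $x^+$ count the traversals of T-arcs beyond the first traversal of each, and let $H$ be the total cost of the links. The tail of an unused T-arc is left by a link, so
$$x^-\le m,\qquad x^++H<(1+1/J)\,x^-\le 2m. \tag{1}$$
In particular, the number $z$ of resets is at most $2m/M$.

There are $m-x^-+x^+\le(1+1/J)m$ unpicked visits, and every hidden strand contains at least two of them. So the number $f$ of visible strands satisfies $m/3\le f\le\min(m,n)$.

We also have $m\ge M/(2J)$. If there is a reset, this follows from (1). If there is none, then the cost of the T-arcs of the lift and the cost of $T$ are distinct multiples of $M/J$, so $2x^-\ge M/J$. Consequently $n^{O(1+z)}=2^{O(m)}$.

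### 3.3 Many Moves of One Shape

Let $V$ be the set of endpoints of strands, ordered cyclically along $T$, and let $\nu=|V|\le 2m$. A *labeling* is a bijection $\beta:V\to\{1,\dots,\nu\}$. The *instructions* of a labeled lift are the following numbers, for $i=1,\dots,m$:

- $e_i$: the exit of $\sigma_i$ is $e_i$ places after its entry in $V$.
- $o_i$: the first city picked by $\sigma_i$ is its $o_i$-th city, with $o_i=0$ if $\sigma_i$ is hidden.
- $t_i$: the label of the entry of $\sigma_{i+1}$ minus the label of the exit of $\sigma_i$.

**Proposition 5** *There are a set $V$, a multiset of $m$ strands with their picked cities, one sequence of instructions, and a set $\mathcal B$ of labelings with*
$$|\mathcal B|\ge m^{\nu-O(m/g)}, \tag{2}$$
*such that for every $\beta\in\mathcal B$ one of our lifts has these strands and, under $\beta$, these instructions.*

**Proof** Consider one lift. Its hops partition $V$ into connected components. Order each component by $(\chi(u),u)$ and call it a *list*. Let $\Pi$ be the set of lists, and let $\lambda=\nu-|\Pi|$.

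At most $3m$ T-arcs are not traversed exactly once. They partition the cities into intervals, and the $b$ intervals that meet $V$ are the *blocks*. Form the bipartite multigraph on blocks and lists in which each city of $V$ joins its block to its list.

*Every component of this multigraph without an endpoint of a reset has a cycle.* Suppose that such a component is a tree, and let $u$ be the first city of one of its lists. Delete the edge $u$, and let $U$ be the union of the blocks on the side of $u$'s block. The lift minus $T$ is a circulation. The only arcs of its support that cross the boundary of $U$ are the hops at $u$. There is at least one of these, and all of them leave $U$, which is impossible.

It follows that $\lambda\ge b-2z$. Moreover, the cities on these cycles are live. So each of these components has more than $g$ cities of $V$, more than $g$ arcs inside its blocks, or hop cost above $g$. There are therefore at most $8m/g$ components in all.

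Let $\kappa\le b$ be the number of gaps between consecutive blocks that are longer than $M^3$. The *data* of the lift consist of $V$, the multiset of strands with their picked cities, all $e_i$ and $o_i$, the indices of the resets, and the number of places by which each successive hop advances in its list.

Fix $(m,\nu,\lambda,b,\kappa)$. Specifying the gaps of $V$ shows that there are at most $2^{O(m)}M^{3(b-\kappa)}\binom n\kappa$ choices of $V$. By (1), $\sum e_i$ and $\sum o_i$ are $O(m)$. The product over all cities of their numbers of visits is $2^{O(m)}$. By validity, the advances of the hops add up to at most $3L^2m$. Using $m^k/k!\le e^m$, the number of possible data is at most
$$m^{O(m/g)}M^{3(b-\kappa)}(n/m)^\kappa .$$

Next fix the data and $\Pi$. The $\lambda$ color differences between consecutive members of lists are nonnegative and add up to at most $2m$. This has probability at most $2^{O(m)}G^{-\lambda}$.

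In addition, heights are constant on each list. If $\kappa\ge1$, condition on all steps outside $\kappa-1$ of the long gaps. At most $M^{8m/g}$ choices then remain for the residues of the sums over these gaps, and each has probability at most $(2/M)^{\kappa-1}$. So the given data and $\Pi$ arise with probability at most
$$m^{O(m/g)}(M/n)^\lambda M^{-\kappa}.$$

Since $b\le\lambda+2z$, the product of the last two displayed bounds is at most
$$m^{-\lambda+O(m/g)}(mM^4/n)^{\lambda-\kappa}.$$
If $mM^4\le n$, the last factor is at most $n^{2z}$. Otherwise $m\ge\sqrt n$, and it is at most $(3M^4)^{2m}$. In both cases it is $m^{O(m/g)}$. By Proposition 4, some choice of parameters and data must therefore occur with at least $m^{\lambda-O(m/g)}$ different sets $\Pi$.

Concatenating the lists of such a $\Pi$ in any of $(\nu-\lambda)!\ge m^{\nu-\lambda}e^{-m}$ orders gives a labeling. Each labeling arises from at most $2^\nu$ sets $\Pi$. The data determine $t_i$ for every hop. Keeping only the most frequent values of $t_i$ for the resets loses a factor of at most $(2\nu)^z$. This proves (2). •

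We fix one such lift for each $\beta\in\mathcal B$, and from now on $\beta$ is uniform in $\mathcal B$.

## 4 Windows and Bridges

By (2), few labelings in $\mathcal B$ can be described with substantially fewer than $\nu\log m$ bits. In this section we use this fact to determine the local structure of a typical lift.

### 4.1 The Window Graph

The *degree* of a city is the number of strands having it as an endpoint. Degrees do not depend on $\beta$, and they add up to at most $2m$.

Let $\eta$ be the reciprocal of a sufficiently large integer. Among the numbers $\eta^{-4^j}$, $0\le j<1/\eta$, there is a $\Delta_0$ such that the degrees in $(\Delta_0,\Delta]$ add up to at most $2\eta m$, where $\Delta=\Delta_0^4$. A city of degree above $\Delta$ is a *hub*. A *hub strand* is a strand with a hub as an endpoint.

We will choose a constant $\gamma>0$ small in terms of $\Delta$, and then $g$ large in terms of both. Since $\Delta$ is bounded in terms of $\eta$, these choices can be made in advance.

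Cut $\sigma_1,\dots,\sigma_m$ into *windows* of $R$ consecutive strands, where $R\to\infty$ and $R\le m^\gamma$. We ignore a remainder of at most $m^\gamma$ strands.

Within a window we give *ports* to the endpoints of strands. A hub has one port. Every other endpoint has a *link port*. If it is an endpoint of a nontrivial strand of the window, it also has a *strand port*, and we call it a *switch*.

The links and nontrivial strands of the window join the corresponding ports. The resulting connected components are the *nodes* of the *window graph* $\Gamma$. Each switch gives an edge of $\Gamma$ between the nodes containing its two ports.

The window is a walk through these ports, which we start and end at link ports or hub ports. Hence $\Gamma$ is connected. The crossings of edges of $\Gamma$ cut this walk into *passes*, each lying in one node. Let $\rho(\Gamma)$ be the number of edges minus the number of nodes plus one.

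**Proposition 6** *With probability $1-o(1)$, the sum of $\rho(\Gamma)$ over all windows is at most $2m/\Delta_0^2$.*

**Proof** Put $\theta=\Delta_0^{-2}$, and suppose that the sum exceeds $2\theta m$. Then the edges outnumber the nodes by at least $\theta m$ in total. Select each window with probability $p=\theta/(2\Delta)$. The expected number of repetitions of switches among the selected windows is at most $p^2\Delta m$. So for some selection, the number of distinct switches exceeds the number of nodes by at least $\theta^2m/(4\Delta)$.

Describe $\beta$ as follows. Give the selection, and state which endpoints in each selected window coincide and which are hubs. There are $R^{O(m)}$ possibilities for this. Next give the labels of the hubs. Then give one value for each node: the label at one link port, or the city at one other port.

The instructions $t_i$ and $e_i$ propagate this value through the node. We thus learn both the city and the label of every switch. Finally, give the remaining labels.

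This allows at most $R^{O(m)}m^{\nu-\theta^2m/(4\Delta)}$ labelings, which is $o(|\mathcal B|)$ when $\gamma$ and $1/g$ are small. •

Call a hub strand *irregular* if it is visible or has length at least $\sqrt\Delta$. There are $O(m/\sqrt\Delta)$ irregular strands. Indeed, there are at most $2m/\Delta$ hubs, and a short visible hub strand picks a city within $\sqrt\Delta$ of one of them. Also, discarding all but a longest strand starting at each hub uncovers no T-arc, so the discarded strands have total length at most $x^+$. The same holds for strands ending at hubs.

A node is *exceptional* if it contains an end of the window, a reset, an irregular strand, or at least $\sqrt M$ hub strands. There are $O(m/\Delta_0^2)$ exceptional nodes in all. A node is *regular* if it has degree two and is not exceptional. A switch is *bad* if it is incident to a node that is not regular.

A strand is *clean* if neither endpoint is a bad switch of its window or lies within $\sqrt\Delta$ of a hub along $T$. The *class* of a clean strand consists of the strands of its window that traverse the same path.

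**Proposition 7** *Suppose that the bound of Proposition 6 holds.*

1. *A pass through a regular node enters by one edge and leaves by the other.*
2. *Only $O(\eta m)$ strands have a bad endpoint, and only $O(\eta m)$ visible strands are not clean.*
3. *Within its window, a clean strand shares endpoints only with strands of its class.*

**Proof** We first show that a pass through a nonexceptional node visits no city twice. If the pass contains a nontrivial strand between two switches, it consists of that strand alone. Otherwise it uses only hops and fewer than $\sqrt{M\Delta}$ T-arcs. Hops form no cycle, and a reset-free closed walk that contains a T-arc contains at least $M/(J+1)$ of them. This proves the claim. Part 1 follows, and so does the fact that every nonexceptional node has degree at least two.

In each window, $\sum(\deg-2)=2\rho(\Gamma)-2$, where the sum is over the nodes. So the degrees of the nonregular nodes add up to at most $6\rho(\Gamma)$ plus six times the number of exceptional nodes. Hence there are $O(m/\Delta_0^2)$ bad switches over all windows. There are also $O(m/\Delta_0^2)$ cities within $\sqrt\Delta$ of a hub.

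By the choice of $\Delta_0$, the bad switches and the non-hubs near hubs account for at most $\Delta_0\cdot O(m/\Delta_0^2)+2\eta m=O(\eta m)$ strands. Visible hub strands are irregular. This proves part 2.

For part 3, suppose that a switch $u$ also carries a trivial strand of the window. If the node containing its link port were regular, then the pass containing this strand would also begin or end at $u$, and so would visit $u$ twice. Thus $u$ is bad. This settles every case that involves a trivial strand.

Now take a clean nontrivial strand with endpoints $u$ and $v$. Its node is regular, with edges $u$ and $v$. A hub strand of the window at $u$ or $v$ would have to be irregular, so there is none. Hence every strand of the window at $u$ or $v$ joins these two cities. All of them have the same direction, because some T-arc is unused. •

### 4.2 Bridges

Number the visible strands of a window consecutively as $X_1,X_2,\dots$. For $j+2\le i$, the pair $(j,i)$ has *marks* $X_{j-1},X_j,X_i,X_{i+1}$, *interior* $X_{j+1},\dots,X_{i-1}$, and *span* $X_{j-1},\dots,X_{i+1}$.

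A *sequence of bridges* is a sequence of such pairs, each satisfying the following conditions:

- Its marks are clean and lie in four different classes.
- $X_j$ is the first visible strand of its class, and $X_i$ is the last visible strand of its class.
- None of the four classes meets the interior of this pair or the span of an earlier pair.

**Proposition 8** *There is a $c=c(\Delta)>0$ such that, with probability $1-o(1)$, the windows have sequences of bridges of total length at least $cm$.*

**Proof** Assume the bound of Proposition 6. A *solo* is a clean strand that is the only visible strand of its class. A *twin class* consists of exactly two strands, both visible. Let $n_1$ count the solos, and let $n_2$ count the strands in twin classes.

Define the *excess* of a strand as the number of cities it picks minus its length. The total excess is $x^--x^+\ge-m/J$. Every strand has excess at most $1$, a hidden strand has excess at most $-1$, and a class of $k$ strands has excess at most $2-k$. Since $2-k\le-k/3$ for $k\ge3$, Proposition 7 gives
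$$m-n_2\le 6n_1+3m/J+O(\eta m). \tag{3}$$

*Case 1: $n_1>m/1000$.* Divide the solos into consecutive groups of five. These groups occupy disjoint intervals of the lift. Discard an interval if it is not inside one window, or if it contains a visible strand that is not clean or a strand with a bad endpoint. For small $\eta$, at least $m/10^4$ intervals remain.

No class occurs twice in a remaining interval. Otherwise, by part 1 of Proposition 7, the walk between the two occurrences would follow a cycle of regular nodes. That cycle would be all of $\Gamma$, but $\Gamma$ has an exceptional node.

In each interval let $X_j$ and $X_i$ be the second and fourth solos. The classes of the four marks meet at most $4\Delta$ other intervals. We can therefore keep a $1/(8\Delta+1)$ fraction of these pairs so that no marked class of one meets the span of another. In any order they form sequences of bridges.

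*Case 2: $n_1\le m/1000$.* By (3), $n_2\ge0.99m$. Let $\{\sigma_a,\sigma_b\}$ be a twin class, and suppose that $\sigma_{a+1}$ and $\sigma_{b+1}$ lie in twin classes of the same window. The links after $\sigma_a$ and $\sigma_b$ start at the same port of a regular node, so they lead to the same switch. Hence $\{\sigma_{a+1},\sigma_{b+1}\}$ is a twin class.

The twin classes thus form at most $0.011m$ maximal *stretches* $\{\sigma_{a+h},\sigma_{b+h}\}$, $0\le h\le \ell$. The two index intervals of a stretch are disjoint, because a twin class has only two strands.

Cut each stretch into *cells* of three consecutive classes, discarding at most two classes. This gives at least $0.15m$ cells. Each cell has an *early* triple of consecutive strands and a *late* one.

In each window repeat the following step while cells remain. Among the remaining triples the first is early and the last is late. Choose an early triple that is immediately followed, among the remaining triples, by a late one.

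- If they belong to different cells, output the pair of their middle strands and remove both cells.
- If they belong to the same cell, remove that cell.

The output is a sequence of bridges, since a span meets no remaining triple other than its own two.

The second alternative occurs only for the last remaining cell of a stretch. A later cell of the stretch would have its early triple between the two chosen triples, and an earlier cell would have its late triple there. So at least $m/20$ bridges are output. •

### 4.3 The Marks Are Hard to Predict

Let $\mathcal A$ be the set of the $f$ visible strands, which we now call *letters*. A set of arcs between letters is *feasible* if it is contained in a Hamiltonian cycle on $\mathcal A$ that becomes a tour of $N(T)$ when each letter is replaced by its picked cities.

Put $\Lambda=m^{10^{-10}}$. We take $\gamma$ so small that $m^{100\gamma}\le\Lambda$.

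Let $\mu$ be a distribution on sequences $X$ of letters, padded with blanks to a common length. In a sequence $X$, call a pair $(j,i)$ with four nonblank marks *free* if the following conditional probabilities of its observed letters are bounded as shown, for all $h$:

- (B1) $\mu(X_j\mid X_1,\dots,X_{j-1})\le\sqrt R/f$ and $\mu(X_j\mid X_h,\dots,X_{j-1})\le\Lambda/f$.
- (B2) $\mu(X_i\mid X_{i+1},\dots,X_h)\le\Lambda/f$.
- (B3) $\mu(X_{j-1},X_j,X_i,X_{i+1}\mid X_{j+1},\dots,X_{i-1})\le(\Lambda/f)^4$.

**Proposition 9** *There are an $R\le m^\gamma$, with $R\to\infty$, and a distribution $\mu$ on paths of at most $R^3$ letters such that:*

1. *The union of $m^{1/3}$ independent samples is feasible with probability at least $1/2$.*
2. *With probability at least $c/16$, a sample has at least $cR^2/16$ free pairs with disjoint spans.*

**Proof** *Choice of scale.* Consider nested partitions into windows of lengths $R_0,R_0^3,R_0^9,\dots$. Use $\lceil200/c\rceil+1$ levels, the last of length about $m^\gamma$. At each level, count the pairs consisting of a window and a non-hub that is an endpoint in it. The expected count is at most $2m$ and does not increase with the level. So it drops by at most $cm/100$ between two consecutive lengths $R$ and $R^3$. Call these windows *short* and *long*.

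Apply Proposition 8 to the short windows. Discard a bridge if an endpoint of one of its marks is also an endpoint in another short window of the same long window. Different bridges have different marked classes, so at most $cm/50$ bridges are discarded in expectation. At least $cm/2$ remain in expectation.

*Sampling.* Let $w$ be the number of long windows. Sample their indices uniformly, independently of each other and of $\beta$. Let $Y_t$ be the sequence of letters in the $t$-th sampled window, and let $t_0=w/(100\Delta)$. For $t\le t_0$, take $\mu$ to be the law of $Y_t$ given the *context* $Y_1,\dots,Y_{t-1}$.

A remaining bridge of the $t$-th window is *untouched* if no endpoint of its marks is an endpoint in an earlier sampled window. This has probability at least $1-8\Delta t_0/w\ge0.9$.

*A decoding scheme.* Fix the sampled indices. A decoder keeps a partition into *bundles* of the $\nu$ labels and one dummy label, which stands for a fixed city of $V$. For two labels in the same bundle, it knows how many places apart their cities are in $V$. It starts with singletons, and it knows $\beta$ after exactly $\nu$ merges.

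The decoder treats the $t_0$ windows in turn. It receives the label of the first entry of a window and then follows the window, using $t_i$ at the links. At a strand, if the exit label is in the bundle of the entry label, then $e_i$ identifies it. Otherwise the decoder receives the exit label and merges two bundles.

Next it *queries* all visible strands of the window, in some order. If the entry label of a strand is in the dummy's bundle, the decoder knows the entry city, and $o_i$ identifies the letter. Otherwise the query is *new*: the decoder receives the letter and merges two bundles. After the last window it receives one value for each merge still needed.

Each value has at most $2m$ possibilities, and $(2m)^{t_0}=2^{O(m)}$. Suppose that before each query the decoder can compute a list of at most $\ell\le m$ letters. Then the number of labelings for which at least $k$ new queries are answered from the lists is at most
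$$2^{O(m)}m^\nu(\ell/m)^k. \tag{4}$$

The first query to a marked class of an untouched bridge is always new. Indeed, no strand outside the class that has been followed so far shares an endpoint with it.

*Three orders.* We use (4) three times, with $k=ct_0R^3/100$. This is a positive constant times $m$.

First query from left to right. List the letters that would violate (B1) at the current position. There are at most $f/\sqrt R+R^3f/\Lambda\le2f/\sqrt R$ of them. The mark $X_j$ of an untouched bridge is a new query.

Second, query from right to left. List the at most $R^3f/\Lambda$ letters that would violate (B2). Now the mark $X_i$ is a new query.

Third, tell the decoder the sequences of bridges, which multiplies (4) by $R^{O(m)}$. For each bridge in turn, query its interior and then its four marks. For each mark, list the at most $f/\Lambda$ letters whose probability exceeds $\Lambda/f$ given the interior and the preceding marks of this bridge. Query all other strands last. All four marks of an untouched bridge are new queries.

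Choose $\gamma$ so small that the factor $R^{O(m)}$ is at most $\Lambda^{k/2}$. Then $R$ is at least a fixed positive power of $m$. So for large $g$ all three counts are $o(|\mathcal B|)$, by (2).

Consequently, on average over $t$ and the context, $Y_t$ contains at least $cR^3/4$ bridges that are free pairs. A short window holds at most $R$ bridges, so on average at least $cR^2/4$ of the $R^2$ short windows contain a free pair. Hence part 2 holds with probability at least $c/8$ over the choice of $t$ and the context.

*Independence.* Let $h_t$ be the entropy of $Y_t$ given its context. By exchangeability, $h_t$ is nonincreasing, and $h_1\le R^3\log(f+1)$. Put $K=m^{1/3}$. Given the context, consider the relative entropy of $(Y_t,\dots,Y_{t+K-1})$ with respect to $\mu^K$. Its expectation is $\sum_{j<K}(h_t-h_{t+j})$, and the average of this over $t\le t_0$ is at most $K^2h_1/t_0=o(1)$.

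These $K$ paths come from a single tour, so their union is feasible. By Pinsker's inequality, part 1 holds with probability $1-o(1)$ over $t$ and the context. Some choice therefore satisfies both parts. •

## 5 From Subtour Conflicts to the Correlation Polytope

In this section we use only Proposition 9 and the fact that a tour contains no shorter cycle. The set $\mathcal A$ carries the uniform measure, and products carry product measures.

### 5.1 Sources and Forks

A *source* is a finite probability space in which each point *outputs* a set of arcs between letters. It is *$K$-free over* an arc set $E_0$ if $E_0$ together with the outputs of $K$ independent samples is feasible with probability at least $1/2$. We omit $E_0$ when it is empty. Shrinking the outputs preserves freeness.

**Proposition 10** *Let a source with measure $\pi$ be $K$-free over $E_0$. Let $x_1,\dots,x_k$ be random points of it, $\mathcal G$ an event, and $C\ge1$. Suppose that*
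$$\Pr(\mathcal G \text{ and } x_i=a_i\text{ for all }i\in I)\le C^{|I|}\prod_{i\in I}\pi(a_i)$$
*for all $I$ and $a$. Then the probability that $\mathcal G$ holds and the outputs together with $E_0$ are infeasible is at most $4Ck^2/K$.*

**Proof** Call this probability $\varepsilon$. We may assume that $\varepsilon>0$ and $K\ge4Ck^2$. Let $\omega$ be the density, with respect to $\pi^k$, of the law of $(x_1,\dots,x_k)$ restricted to this event.

Draw $k$ rows of $\ell=\lfloor K/k\rfloor$ independent samples. Let $Z$ be the average of $\omega$ over all ways of taking one sample from each row. Then $\mathbb EZ=\varepsilon$. For two choices that agree exactly in the rows of a set $I\neq\emptyset$, the expected product of their values is at most $C^{|I|}\varepsilon$. Hence
$$\mathbb EZ^2\le\varepsilon^2+\varepsilon\big((1+C/\ell)^k-1\big).$$
If $Z>0$, the samples are infeasible. So $\varepsilon^2/\mathbb EZ^2\le\Pr(Z>0)\le1/2$, which gives $\varepsilon\le(1+C/\ell)^k-1\le4Ck^2/K$. •

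A *$k$-fork* consists of the following objects:

- an arc set $E_0$ and a finite probability space $Y$;
- for each $y\in Y$, an arc set $E(y)$ and two letters $p(y)$ and $q(y)$;
- a set $B\subseteq\mathcal A\times\mathcal A\times Y$ of measure $\alpha>0$.

Write $u\sim y$ if $(s,u,y)\in B$ for some $s$. We require, for some $K$ with $(100k/\alpha)^{30}\le K\le\sqrt f$:

- (F1) If $u\sim y$, then $E_0\cup E(y)\cup\{(q(y),u),(u,p(y))\}$ is infeasible.
- (F2) The following source is $K$-free over $E_0$. Draw $(s,u,y,v)$. If $(s,u,y)\in B$ and $v\sim y$, output $E(y)\cup\{(s,u),(u,p(y)),(q(y),v)\}$. Otherwise output nothing.

Thus there are many choices for the letter before $p(y)$ and for the letter after $q(y)$, but the two cannot coincide.

We will build a fork by joining paths. Let $Y$ and $Y'$ be probability spaces, with arc sets $E(y)$ and $E'(y')$ and letters $q(y)$ and $p(y')$. Let some pairs $(y,v)$ and some triples $(s,u,y')$ be declared *admissible*.

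- The *separate* source draws $(y,v)$ and $(s,u,y')$. If both are admissible, it outputs $E(y)\cup E'(y')\cup\{(q(y),v),(s,u),(u,p(y'))\}$.
- The *joined* source draws $(y,s,u,y')$. If $(y,u)$ and $(s,u,y')$ are admissible, it outputs $E(y)\cup E'(y')\cup\{(q(y),u),(u,p(y'))\}$.

In all other cases these sources output nothing.

**Proposition 11** *Suppose that the separate source is $K$-free, where $K\le m$ is large. Then either the joined source is $K^{1/400}$-free, or there is a $K^{1/400}$-fork.*

**Proof** Put $k=K^{1/400}$ and $K'=K^{1/6}$. Let $\psi(i,j)$ be the probability that $i$ joined samples and $j$ separate samples are feasible together. By Proposition 10 with $C=1$, we have $\psi(0,j)\ge3/4$ for $j\le K'^2$. If the joined source is not $k$-free, then $\psi(k,j)<1/2$ for all $j$.

Choose $i$ uniformly from $\{0,\dots,k-1\}$, and $j$ uniformly from the multiples of $K'$ in $[0,K'^2)$. Let $E_0$ be the union of $i$ joined and $j$ separate samples. Telescoping in $i$, the probability that $E_0$ is feasible but becomes infeasible with one more joined sample is at least $1/(4k)$. Telescoping in $j$, the probability that $E_0$ is feasible but becomes infeasible with $K'$ more separate samples is at most $1/K'$.

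Since $2/K'\le1/(8k)$, there is a feasible $E_0$ over which the separate source is $K'$-free and one joined sample is infeasible with probability at least $1/(8k)$. Let $B$ consist of the points $(s,u,(y,y'))$ that give these infeasible samples. Then (F1) and (F2) hold, and $(800k^2)^{30}\le K'\le\sqrt f$. •

### 5.2 Finding a Fork

**Proposition 12** *There is a $\Lambda$-fork, either for $N(T)$ or for the family obtained by reversing all its tours.*

**Proof** Take $\mu$ from Proposition 9. A random *middle* is $y=(h,h',X_h,\dots,X_{h'})$, where $X\sim\mu$ and the positions $h\le h'$ are chosen uniformly. There are at most $R^6$ choices of positions. We also regard $y$ as a path.

Call $(w,y,v)$ *popular* if, given $y$, the letters $w$ and $v$ occupy the two adjacent positions with probability at least $1/(\Lambda f^2)$. Call $(s,u,y,w,t)$ *popular* if these four letters occupy the four adjacent positions with probability at least $1/(\Lambda f^4)$. With probability $1-O(R^6/\Lambda)$, all tuples of both kinds that occur in $X$ are popular.

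Let $A_1$ be the set of pairs $(u,w)$ for which $(s,u,y,w,t)$ is popular on a set of $(s,y,t)$ of measure at least $\Lambda^{-5}$. Let $A_2$ be the set of pairs $(w,v)$ for which $(w,y,v)$ is popular on a set of $y$ of measure at least $\Lambda^{-5}$. Let $\varphi(u,v)$ be the fraction of letters $w$ with $(u,w)\in A_1$ and $(w,v)\in A_2$.

Consider a free pair $(j,i)$ followed by a free pair $(j',i')$ with disjoint span. By (B3), the probability that $(X_j,X_i)\notin A_1$ for some such choice is at most $R^6\Lambda^4\Lambda^{-5}+o(1)=o(1)$. By (B1) and (B2), the letters $X_i$ and $X_{j'}$ have joint probability at most $(\Lambda/f)^2$ given the letters between them. So in the same way $(X_i,X_{j'})\in A_2$ for all such choices, with probability $1-o(1)$.

For fixed positions, (B3) and (B1) also show that the pairs are free and $(X_j,X_i,X_{j'})$ takes a given value with probability at most $\Lambda^5/f^3$. Therefore the probability that some choice has $\varphi(X_j,X_{j'})\le\varphi(X_{j'},X_j)$ is at most
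$$R^9\Lambda^5\,\mathbb E_{u,v}\min\{\varphi(u,v),\varphi(v,u)\}+o(1). \tag{5}$$

Suppose that there is no such choice, and that $X$ has $r=cR^2/16$ free pairs with disjoint spans. Then the order of their $r$ letters $X_j$ is determined by the set of these letters. By (B1), this has probability at most
$$\binom{R^3}{r}\binom fr\Big(\frac{\sqrt R}{f}\Big)^r\le\Big(\frac{e^2R^{7/2}}{r^2}\Big)^r=o(1).$$
So (5) is at least $c/16-o(1)$, and the expectation in (5) is at least $\Lambda^{-6}$. Hence $\mathbb E\,\varphi(u,v)\varphi(v,u)\ge\Lambda^{-12}$. It follows that, for independent letters and middles, the four tuples
$$(s,u,y_1,w,t),\quad (w,y_2,u'),\quad (s',u',y_3,w',t'),\quad (w',y_4,u) \tag{6}$$
are all popular with probability at least $\Lambda^{-32}$.

Now consider the source that draws one tuple of each kind from the product measure and outputs both paths if both are popular. On popular points its measure is at most $\Lambda^2$ times that of the source which reads the two tuples from two independent samples of $\mu$. The latter source is $(m^{1/3}/2)$-free. Replace each unpopular draw by a sample of the latter source, and apply Proposition 10 with $C=\Lambda^2+1$. This shows that our source is $m^{1/10}$-free.

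Apply Proposition 11 with all arcs reversed, so that $t$ plays the role of $s$. Either we obtain a fork, or the source of the paths $s\,u\,y_1\,w\,y_2\,v$ with both tuples popular is $m^{1/4000}$-free.

In the second case, apply Proposition 11 in the original direction to two independent copies of this source. Either we obtain a fork, or the source of the paths
$$s\,u\,y_1\,w\,y_2\,u'\,y_3\,w'\,y_4\,v$$
with all four tuples popular is $K$-free, where $K=m^{5\cdot10^{-7}}$. A fork obtained in either step has parameter at least $\Lambda$.

In the remaining case let $y=(y_1,w,t,y_2,u',s',y_3,w',t',y_4)$ and $E_0=\emptyset$. Let $E(y)$ be the path $y_1\,w\,y_2\,u'\,y_3\,w'\,y_4$, with first letter $p(y)$ and last letter $q(y)$. Let $B$ be the event that all tuples in (6) are popular.

We have just proved (F2). The arcs in (F1) form a closed walk on fewer than $f$ letters, so they are infeasible. Finally, $(100\Lambda^{33})^{30}\le K\le\sqrt f$. •

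### 5.3 Wiring the Forks Together

**Proposition 13** *Suppose that there is a $k$-fork, and that $r$ is a positive even integer with $7r^2\le k$. Then the conclusion of Theorem 1 holds with $\mathrm{COR}(r/2)$.*

**Proof** *The formula.* Write the equations $\xi_{ij}=\xi_i\xi_j$, for $i<j\le r$, as clauses, with seven literal occurrences per equation. Replace a variable having $\ell$ occurrences by variables $z_1,\dots,z_{2\ell}$. With cyclic indices, add the *type 1* clauses $\bar z_{2a}\vee\bar z_{2a+1}$ and the *type 2* clauses $z_{2a-1}\vee z_{2a}$. These force all odd-numbered variables to take one value and all even-numbered variables to take the opposite value.

Replace the $a$-th occurrence of the original variable by $z_{2a-1}$ if it is positive and by $z_{2a}$ if it is negative. The original clauses become positive clauses, of *type 3*. The formula has at most $k$ variables, each occurring at most once in each type. Its solutions correspond to $\xi\in\{0,1\}^r$.

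*Pruning.* Put $\theta=\alpha/4$. Repeatedly delete from $B$:

- all triples with a given $(u,y)$, if their letters $s$ have measure below $\theta$;
- all triples with a given $y$, if $\{u:u\sim y\}$ has measure below $\theta$;
- all triples with a given $u$, if $\{y:u\sim y\}$ has measure below $\theta$.

Each rule removes measure at most $\theta$ in total. So measure at least $\theta$ remains, and (F1) and (F2) still hold.

*A random embedding.* A *core* is a tuple $(y,a,b,x)$ with $a,b,x\sim y$. The cores have measure at least $\theta^4$. We define three types of *terminals* adjacent to a core:

- type 1: a point $y'$ with $x\sim y'$;
- type 2: a letter $s$ with $(s,a,y)\in B$;
- type 3: a point $y'$ with $b\sim y'$.

Each of these three sets has measure at least $\theta$.

Draw a random core as a seed. For every clause $C$, independently draw a terminal of its type adjacent to the seed, and call it $y_C$ or $s_C$. Give a private dummy terminal of type 3 to each variable that lies in no type 3 clause. Then, for every variable $z$, independently draw a core $(y_z,a_z,b_z,x_z)$ among those adjacent to its three terminals.

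Put $\zeta=\theta^7/(100k)$. Let $\mathcal G$ be the event that, for every variable, the set of cores adjacent to its terminals has measure at least $\zeta$. If the cores adjacent to a triple of terminals have measure $\tau$, then this triple is drawn with density at most $\tau/\theta^7$. Hence $\Pr(\mathcal G)\ge0.99$.

*The forbidden arcs.* We require a tour to traverse the picked cities of each letter consecutively and in order, and to satisfy the following conditions:

- It contains $E_0$ and every $E(y_z)$.
- The successor of $q(y_z)$ is $a_z$ or $x_z$, and the predecessor of $p(y_z)$ is $a_z$ or $b_z$.
- For each type 1 clause $C$, the successor of $q(y_C)$ is some $x_z$ with $z$ in $C$.
- For each type 2 clause $C$, the successor of $s_C$ is some $a_z$ with $z$ in $C$.
- For each type 3 clause $C$, the predecessor of $p(y_C)$ is some $b_z$ with $z$ in $C$.

All of this amounts to forbidding a set $F$ of arcs. We read $z$ as true when the tour uses the arc $(q(y_z),x_z)$.

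Call the embedding *proper* if $a_z\ne x_z$ for all $z$ and if, whenever $z$ occurs in a clause $C$ of type 1, 2 or 3, we have respectively
$$q(y_C)\ne q(y_z),\qquad s_C\ne q(y_z),\qquad p(y_C)\ne p(y_z).$$

*For a proper embedding, every tour of $N(T)$ avoiding $F$ encodes a solution.* A type 1 clause takes some $x_z$, which makes $z$ false. A type 2 clause takes some $a_z$, which makes $z$ true. A type 3 clause takes some $b_z$, which forces the arc $(a_z,p(y_z))$. By (F1) the arc $(q(y_z),a_z)$ is then absent, so $z$ is true.

*Every solution is likely to be encoded.* Fix a solution, and designate one satisfying variable in each clause. Form the following points of the source in (F2):

- $(s,a_z,y_z,x_z)$ for each true $z$, where $s=s_C$ if $z$ is designated by its type 2 clause $C$;
- $(s,b_z,y_z,a_z)$ for each false $z$;
- $(s,u,y_C,x_z)$ for each type 1 clause $C$ with designated variable $z$;
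- $(s,b_z,y_C,v)$ for each type 3 clause $C$ with designated variable $z$.

Draw each unspecified $u$ or $v$ uniformly subject to $u\sim y_C$ or $v\sim y_C$. Then draw each unspecified $s$ uniformly subject to the first three coordinates lying in $B$.

There are at most $3k$ points, and no random coordinate is used twice. The terminals, cores and extra letters were drawn in sequence, and on $\mathcal G$ each of them has conditional density at most $1/\zeta$. So Proposition 10 applies with the constant $\zeta^{-4}$. The probability that $\mathcal G$ holds and the outputs together with $E_0$ are infeasible is at most $36k^2\zeta^{-4}/K\le0.01$.

Consider next the following coincidences: two points have the same second coordinate; two points have the same fourth coordinate; a first coordinate equals some $q(y_z)$; or $a_z=x_z$. By the same density bound, each single coincidence occurs together with $\mathcal G$ with probability at most $\zeta^{-8}/f$. Since $f\ge K^2$, their total probability is at most $0.01$.

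Suppose that the outputs are feasible and that no coincidence occurs. A letter has only one successor and one predecessor, so different points have different letters $q(y)$ and different letters $p(y)$. Hence the embedding is proper. A tour witnessing feasibility avoids $F$ and encodes the given solution. All of this happens with probability at least $0.97$.

Some proper embedding therefore encodes at least $2^{r-1}$ vectors $\xi$. Sauer's lemma [13] states that a subset of $\{0,1\}^r$ with more than $\sum_{i<h}\binom ri$ elements realizes all patterns on some $h$ coordinates. Take $h=r/2$. Project onto the arcs that represent these $h$ variables $\xi_i$ and their products $\xi_{ij}$. The image is the vertex set of $\mathrm{COR}(r/2)$. •

**Proof of Theorem 1** By renaming the cities we may take $T$ to be the tour of Section 3. Fix $\eta$, $\gamma$ and $g$ as above. Then $L$ is at least a fixed positive power of $n$. So is $\Lambda$, because $m\ge M/(2J)$. Choose $\delta>0$ such that $n^\delta<L/2$ and $28\lceil n^\delta\rceil^2\le\Lambda$ for all large $n$. Now apply Propositions 12 and 13. Reversing all tours does not affect the conclusion. •

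## 6 Summary

For the ATSP with the triangle inequality, a data-independent neighborhood whose local optima are within $n^\delta$ of optimal must encode the maximum cut problem on $n^\delta$ vertices. Such a neighborhood has no small linear programming formulation, and in particular no small acyclic improvement graph. Unless NP ⊆ P/poly, no neighborhood with this guarantee for all large $n$ can be searched for a best neighbor in polynomial time, however its moves are compounded.

The exponent $\delta$ given by the proof is very small, and its best value remains open. The results do not cover symmetric distances, neighborhoods built from the distances, or algorithms that need only find some improving neighbor.
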